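\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Positivity and Higher-Order Conditions for Bilevel Learning of\\
Total Variation Optical Flow without a Rank Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

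\begin{document}
\maketitle

\begin{abstract}
This paper studies when the total variation (TV) weight of an optical flow model, learned from a
ground-truth flow, is positive. A recent theorem of Kalmoun gives a sufficient condition when all local
structure tensors are invertible. We remove this rank assumption and require only that the least-squares
flow of smallest TV be unique. An explicit convex program describes the direction in which the solution
path leaves this flow. Under a restricted injectivity condition the direction is unique, and one inner
product decides whether small weights reduce the error, for every ground truth outside a hyperplane. The
same sharp test is valid for the Horn--Schunck data term with almost all derivative data, although the rank
assumption then fails at every pixel. We also prove one-sided second-order expansions of the path, without
strict complementarity or uniqueness of the dual field. They yield a necessary and sufficient condition for
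positivity when the path starts linearly and the unregularized error is small, and no-gap second-order
conditions at positive weights. An example shows that a third-order expansion need not exist there.
\end{abstract}

\noindent\textbf{Keywords:} Bilevel Optimization, Optical Flow, Total Variation, Aperture Problem,
Sensitivity Analysis

\section{Introduction}\label{sec:intro}

The weight of the regularizer in a variational optical flow model can be learned by comparing the computed
flow with a known one. A first question about this procedure is whether it selects any regularization at
all. The answer depends on how the flow responds to a small weight. This response is hardest to describe
where the images do not determine the motion, that is, along straight edges and in regions without texture.

We work with the combined local-global (CLG) model~\cite{bruhn}, whose data term contains those of Lucas and
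Kanade~\cite{lk} and of Horn and Schunck~\cite{hs}, and with the isotropic total variation
$R$~\cite{rof}. For a ground-truth flow $w_g$ the learning problem is
\begin{equation}\label{eq:bilevel}
\min_{\alpha\ge0}\ Q(\alpha):=\|w_\alpha-w_g\|^2\quad\text{subject to}\quad
w_\alpha\in\argmin_w\ \tfrac12\|Aw-b\|^2+\alpha R(w).
\end{equation}
Kalmoun~\cite[Theorem~8]{kalmoun} proves that every optimal parameter is positive under three hypotheses.
The matrix $A$ must be injective, the ground truth must be flat wherever $w_0$ is, and an alignment sum must
exceed two worst-case error terms. The first hypothesis fails as soon as one window suffers from the
aperture problem, and it always fails for the Horn--Schunck data term. The proof gives an upper bound for a
Dini derivative of $Q$ at $0$. Second-order conditions for TV are left open in~\cite[Section~6]{kalmoun}.

For denoising, positivity conditions were given by Kunisch and Pock~\cite{kp}, by De los Reyes,
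Sch\"onlieb and Valkonen~\cite{dsv} and by Davoli et al.~\cite{davoli}. Ehrhardt, Gazzola and
Scott~\cite{egs} treat injective operators with differentiable regularizers. For underdetermined ridge
regression with random design, the sign of the optimal penalty is studied in~\cite{rmr,wx}. We know of no
earlier criterion for TV in which the loss sees the null space of $A$.

The sensitivity of the lower-level problem has its own literature. For non-injective $A$, Fadili, Nghia and
Tran~\cite{fnt} show that a unique TV-minimal solution is approached at the rate $O(\sqrt\alpha)$. Nghia,
Pham and Vo~\cite{npv} characterize the linear rate under noise and show that it can fail for sums of
Euclidean norms; see also~\cite{npvv}. Such results bound $\|w_\alpha-w_0\|$, whereas the sign of
$Q(\alpha)-Q(0)$ depends on the direction of $w_\alpha-w_0$. For strongly convex data terms, De los Reyes
and Villac\'is~\cite{dv} prove first-order directional differentiability of the solution map. De los
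Reyes~\cite{mpcc} gives second-order sufficient conditions for a reformulation with complementarity
constraints.

Our proofs adapt several known ideas. We use the dual certificate of minimal norm, as Duval and
Peyr\'e~\cite{dp} do for deconvolution, and we match upper and lower expansions of the optimal value, as in
Bonnans and Shapiro~\cite{bs}. The chain of cones in Section~\ref{sec:pos} is a form of facial
reduction~\cite{bw}, close to the construction of Louren\c{c}o, Muramatsu and Tsuchiya~\cite{lmt}. The
repeated square roots along this chain are the mechanism of Sturm's error bound~\cite{sturm}. Semialgebraic
geometry is used to discard exceptional data, as in Vaiter et al.~\cite{vaiter}.

We obtain three results.
\begin{itemize}
\item A positivity theorem that needs neither the rank assumption nor the flatness assumption
(Theorem~\ref{th:main}). It contains the conclusion of~\cite[Theorem~8]{kalmoun}, and under restricted
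injectivity it gives the exact leading term of $Q(\alpha)-Q(0)$.
\item One-sided second-order expansions of the path (Theorem~\ref{th:second}). At $\alpha=0$ they refine the
positivity test, and for small errors they make it necessary as well as sufficient
(Corollary~\ref{cor:iff}). At $\alpha>0$ they answer the second-order question of~\cite{kalmoun}.
\item A proof that the TV-minimal Horn--Schunck flow is unique for almost all derivative data, and that the
sharp test then reduces to one linear system (Theorem~\ref{th:generic}).
\end{itemize}
After the notation of Section~\ref{sec:setting}, these results are proved in Sections~\ref{sec:pos},
\ref{sec:second} and~\ref{sec:generic}. Two examples follow in Section~\ref{sec:examples}, and
Section~\ref{sec:end} states what remains open.

\section{Discrete Setting and Problem Formulation}\label{sec:setting}

The discretization is that of~\cite{kalmoun}, and all norms $\|\cdot\|$ are Euclidean. Let $\Omega$ be a
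rectangular grid with $N$ pixels, and let $e_x,e_y$ be the unit shifts. Fields on $\Omega$ are extended by
zero. The gradient of a scalar field $s$, and its adjoint on a vector field $\zeta$, are
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla s(p)&=\bigl(s(p+e_x)-s(p),\ s(p+e_y)-s(p)\bigr),\\
(\nabla^\top\zeta)(p)&=\zeta_x(p-e_x)+\zeta_y(p-e_y)-\zeta_x(p)-\zeta_y(p),\qquad p\in\Omega .
\end{aligned}
\end{equation}
A flow is $w=(u;v)\in\R^{2N}$. We call the elements of $\cB:=\Omega\times\{u,v\}$ \emph{blocks} and set
$K_{(p,u)}w:=\nabla u(p)$ and $K_{(p,v)}w:=\nabla v(p)$. Then $R(w):=\sum_{i\in\cB}\|K_iw\|$ is a norm.

The image derivatives $g_p=(I_x(p),I_y(p))^\top$ and $I_t(p)$ are given, together with a window
$\Omega_p\ni p$ for each pixel. The system $Aw=b$ consists of the equations $g_q^\top w(p)=-I_t(q)$ for
$p\in\Omega$ and $q\in\Omega_p$. The choice $\Omega_p=\{p\}$ is the Horn--Schunck data term. Projecting $b$
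onto $\range A$ changes the energy
\[
E(w,\alpha):=\tfrac12\|Aw-b\|^2+\alpha R(w)
\]
by a constant, so we assume $b\in\range A$. We also assume $b\ne0$, since otherwise all flows below vanish.

For $\alpha>0$ let $S(\alpha)$ be the set of minimizers of $E(\cdot,\alpha)$. At $\alpha=0$ we keep the
least-squares flows of smallest TV,
\[
S(0):=\argmin\{R(w):Aw=b\},
\]
because no other flow is a limit of regularized solutions. All these sets are nonempty and compact. The rank
assumption of~\cite{kalmoun} and our replacement for it are
\begin{center}
\textbf{(A1)}\quad $A$ is injective,\qquad\qquad\textbf{(A0)}\quad $S(0)$ consists of one flow $w_0$.
\end{center}
In~\eqref{eq:bilevel}, $w_\alpha\in S(\alpha)$ is an arbitrary selection, so the optimistic and the
pessimistic formulations are both covered. Every expansion below is valid for all selections, with the same
coefficients, and is therefore uniform over $S(\alpha)$. We write $r:=w_0-w_g$.

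\begin{lemma}\label{lem:basic}
Let $w_0\in S(0)$ and $\alpha>0$. Then $w_\alpha$ minimizes $R$ on $\{w:Aw=Aw_\alpha\}$, and
\[
R(w_\alpha)\le R(w_0),\qquad 0<\|Aw_\alpha-b\|^2\le2\alpha R(w_0).
\]
The residual $\|Aw_\alpha-b\|$ is nondecreasing in $\alpha$. If $w_\alpha$ is chosen closest to $w_g$ for all
$\alpha\ge0$, then $Q$ attains its minimum.
\end{lemma}

\begin{proof}
The first claim is immediate, and the upper bounds follow from $E(w_\alpha,\alpha)\le E(w_0,\alpha)$. If
$Aw_\alpha=b$, then $0\in\partial R(w_\alpha)$, so $w_\alpha=0$ and $b=0$. For $\alpha<\alpha'$, adding the
optimality inequalities for $E(\cdot,\alpha)/\alpha$ and $E(\cdot,\alpha')/\alpha'$ gives the monotonicity.
Since $E(w,\alpha)-E(0,\alpha)\ge\alpha R(w)-\ip{A^\top b}{w}$, we have $S(\alpha)=\{0\}$ for large $\alpha$.
The graph of $S$ over a compact interval is compact, by continuity of $E$ and the displayed bounds. This
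proves the last claim.
\end{proof}

A \emph{dual field} at $w$ is a family $z=(z_i)_{i\in\cB}$ with $\|z_i\|\le1$ and
$\ip{z_i}{K_iw}=\|K_iw\|$. The subgradients of $R$ at $w$ are the vectors $\sum_iK_i^\top z_i$. Given $z$, put
$\varphi_i(s):=\|s\|-\ip{z_i}{s}\ge0$. The zero set $\cN_i$ of $\varphi_i$ is the ray $\R_+z_i$ if
$\|z_i\|=1$, and it is $\{0\}$ otherwise. For $\cJ\subset\cB$ let
\begin{gather*}
\varphi_\cJ(w):=\sum_{i\in\cJ}\varphi_i(K_iw),\qquad
C(\cJ):=\{w:K_iw\in\cN_i\text{ for all }i\in\cJ\},\\
L(\cJ):=\{w:K_iw\in\operatorname{span}\cN_i\text{ for all }i\in\cJ\}.
\end{gather*}
The zero set $C(\cJ)$ of $\varphi_\cJ$ is a polyhedral cone. If $\|z_i\|=1$, we split $K_iw$ by means of
$X_i(w):=\ip{z_i}{K_iw}$ and $Y_i(w):=K_iw-X_i(w)z_i$. From
$\|Y_i(w)\|^2=\varphi_i(K_iw)\bigl(\|K_iw\|+X_i(w)\bigr)$ we get
\begin{equation}\label{eq:XY}
\|Y_i(w)\|^2\le2\|K_iw\|\,\varphi_i(K_iw),\qquad
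\varphi_i(K_iw)\le\frac{\|Y_i(w)\|^2}{2X_i(w)}\quad\text{if }X_i(w)>0 .
\end{equation}
There is also a constant $\kappa$ such that
\begin{equation}\label{eq:dist}
\dist(s,\cN_i)^2\le\kappa\,\|s\|\,\varphi_i(s)\qquad\text{for all }s\text{ and }i .
\end{equation}
Indeed, $\bigl\|s-\|s\|z_i\bigr\|^2=2\|s\|\varphi_i(s)$ if $\|z_i\|=1$, and
$\varphi_i(s)\ge(1-\|z_i\|)\|s\|$ otherwise.

A \emph{certificate} for $w_0\in S(0)$ is a vector $\eta$ with $A^\top\eta\in\partial R(w_0)$. Certificates
exist because $w_0$ is optimal. Unless stated otherwise, $\eta$ is the certificate of minimal norm, and $z$
is any fixed dual field at $w_0$ with $\sum_iK_i^\top z_i=A^\top\eta$. Then $\eta\in\range A$, and $\eta\ne0$
because $\ip{\eta}{b}=R(w_0)>0$. Since $R(w)=\varphi_\cB(w)+\ip{\eta}{Aw}$, we have
\begin{equation}\label{eq:S0}
S(0)=\{w\in C(\cB):Aw=b\},
\end{equation}
and completing the square shows that $S(\alpha)$, for $\alpha>0$, is the set of minimizers of
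\begin{equation}\label{eq:F}
F_\alpha(w):=\frac1{2\alpha}\|Aw-b+\alpha\eta\|^2+\varphi_\cB(w).
\end{equation}
Some statements use the restricted injectivity condition
\begin{center}
\textbf{(A2)}\quad $L(\cB)\cap\ker A=\{0\}$.
\end{center}
Clearly (A1) implies (A2), and (A2) implies (A0) by~\eqref{eq:S0}.

\section{Positivity without the Rank Assumption}\label{sec:pos}

Assume (A0). By~\eqref{eq:F}, the path tends to leave $w_0$ with a velocity $d$ such that $Ad=-\eta$. This
may be incompatible with the conditions $K_id\in\cN_i$ at the blocks where $w_0$ is flat. We therefore
release, in stages, the blocks that can be opened by a motion in $\ker A$. Set $\cI_{-1}:=\cB$ and
\[
\cI_0:=\{i:K_iw_0=0\},\qquad
\cI_{j+1}:=\{i\in\cI_j:K_id=0\text{ for all }d\in C(\cI_j)\cap\ker A\}\quad(j\ge0).
\]
Every block in $\cI_{j-1}\setminus\cI_j$ has $\|z_i\|=1$. Adding one vector for each released block gives
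\begin{equation}\label{eq:dhat}
\hat d_j\in C(\cI_j)\cap\ker A\quad\text{with}\quad X_i(\hat d_j)>0\ \text{ for all }
i\in\cI_j\setminus\cI_{j+1}\qquad(j\ge0).
\end{equation}
The \emph{depth} $k$ is the smallest $j\ge0$ such that $Ad=-\eta$ has a solution $d\in C(\cI_j)$.

\begin{lemma}\label{lem:depth}
The depth is finite, and $k\le\dim\ker A$.
\end{lemma}

\begin{proof}
Let $\Lambda_j(d):=\frac12\|Ad+\eta\|^2+\varphi_{\cI_j}(d)$. The directional derivative
$R'(w_0;d)=\varphi_{\cI_0}(d)+\ip{\eta}{Ad}$ is the support function of $\partial R(w_0)$. Fenchel duality
gives
\[
\inf_d\ \bigl\{\tfrac12\|Ad\|^2+R'(w_0;d)\bigr\}
=\max\bigl\{-\tfrac12\|\eta'\|^2:A^\top\eta'\in\partial R(w_0)\bigr\}=-\tfrac12\|\eta\|^2 .
\]
Hence $\inf\Lambda_0=0$, and $\inf\Lambda_j=0$ because $0\le\Lambda_j\le\Lambda_0$.

Put $Z_j:=\{d\in\ker A:K_id=0\text{ for all }i\in\cI_j\}$, so that
$Z_j\subset C(\cI_j)\cap\ker A\subset Z_{j+1}$. Suppose that $Z_j=Z_{j+1}$. The nonnegative sublinear
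function $\|Ad\|+\varphi_{\cI_j}(d)$ then vanishes only on $Z_j$. Thus $\Lambda_j$ is coercive on
$Z_j^\perp$, and it is invariant under translations by $Z_j$. It attains its infimum $0$, so $k\le j$. The
subspaces $Z_j\subset\ker A$ can grow strictly at most $\dim\ker A$ times.
\end{proof}

Put $d_{-1}:=w_0$, and consider the convex program
\begin{equation}\label{eq:limit}
\begin{gathered}
\min_{d_0,\dots,d_k}\ \Gamma(d_0,\dots,d_k):=\sum_{j=0}^k\ \sum_{i\in\cI_{j-1}\setminus\cI_j}
\frac{\|Y_i(d_j)\|^2}{2X_i(d_{j-1})}\\
\text{subject to}\quad d_j\in C(\cI_j)\ \ (0\le j\le k),\qquad Ad_j=0\ \ (0\le j<k),\qquad Ad_k=-\eta .
\end{gathered}
\end{equation}
The denominators are nonnegative. We use $0/0=0$ and $c/0=\infty$ for $c>0$, which makes $\|y\|^2/x$
sublinear and lower semicontinuous on $\{x\ge0\}$. The infimum $\Gamma_*$ is finite, as the choice
$d_j=\hat d_j$ for $j<k$ shows. Let $\cD$ be the set of components $d_0$ of the minimizers
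of~\eqref{eq:limit}.

\begin{lemma}\label{lem:D}
We have $0\notin\cD$. If $d,d'\in\cD$, then $Y_i(d)=Y_i(d')$ for all $i\notin\cI_0$, and
$d-d'\in L(\cB)\cap\ker A$.
\end{lemma}

\begin{proof}
For $k=0$ the first claim follows from $\eta\neq0$. Let $k\ge1$, and suppose that a feasible point with
$d_0=0$ has finite cost. Let $1\le j\le k$, and assume that $K_id_{j-1}=0$ for all $i\in\cI_{j-1}$, which is
true for $j=1$. Finite cost forces $Y_i(d_j)=0$ on $\cI_{j-1}\setminus\cI_j$. Since $K_i\hat d_{j-1}=0$ on
$\cI_j$, it follows that $d_j+\tau\hat d_{j-1}\in C(\cI_{j-1})$ for large $\tau$. If $j<k$, this vector lies
in $\ker A$, so $K_id_j=0$ on $\cI_j$ and the induction continues. If $j=k$, it solves $Ad=-\eta$, which
contradicts the minimality of $k$.

The terms of $\Gamma$ with $j=0$ are strictly convex in $Y_i(d_0)$, and the other terms are convex. Hence all
minimizers share the vectors $Y_i(d_0)$, $i\notin\cI_0$. The constraints on $d_0$ give the last claim.
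\end{proof}

We shall use Hoffman's lemma~\cite{hoffman}: the distance to a nonempty polyhedron is at most a constant
times the violation of the linear equations and inequalities that define it.

\begin{theorem}\label{th:main}
Assume (A0), and let $\theta:=2^k/(2^{k+1}-1)$. As $\alpha\downarrow0$, the quotients
$(w_\alpha-w_0)/\alpha^\theta$ are bounded, and all their accumulation points lie in $\cD$. In particular
$\cD\neq\varnothing$. Moreover:
\begin{enumerate}
\item[(a)] If $\ip{d}{r}<0$ for all $d\in\cD$, then $Q(\alpha)\le Q(0)-c\alpha^\theta$ for some $c>0$ and all
small $\alpha$. Every optimal parameter is positive.
\item[(b)] If $\ip{d}{r}>0$ for all $d\in\cD$, then $Q(\alpha)\ge Q(0)+c\alpha^\theta$ for some $c>0$ and all
small $\alpha$. Thus $0$ is a strict local minimizer.
\item[(c)] Under (A2), $\cD$ consists of one vector $d\ne0$, and
$Q(\alpha)=Q(0)+2\ip{d}{r}\,\alpha^\theta+o(\alpha^\theta)$.
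\end{enumerate}
\end{theorem}

\begin{proof}
Define $\delta:=\alpha^{2\theta}$ and $t_j:=\delta^{1-2^{-(j+1)}}$ for $-1\le j\le k$. Then $t_{-1}=1$,
$t_0=\alpha^\theta$, $t_k=\alpha$, and
\begin{equation}\label{eq:scales}
t_j^2=\delta\,t_{j-1},\qquad t_j=o(t_{j-1}),\qquad\delta=o(t_j)\qquad(0\le j\le k).
\end{equation}

\emph{Step 1: upper bound for the energy.} Let $(d_0,\dots,d_k)$ be feasible in~\eqref{eq:limit}, with all
denominators positive, and put $w:=\sum_{j=-1}^kt_jd_j$. Then $Aw=b-\alpha\eta$. For $i\in\cI_k$ we have
$K_iw=\alpha K_id_k\in\cN_i$. For $i\in\cI_{j-1}\setminus\cI_j$ we have $K_id_l=0$ if $l<j-1$, and
$Y_i(d_{j-1})=0$. Hence
\[
X_i(w)=t_{j-1}\bigl(X_i(d_{j-1})+o(1)\bigr),\qquad Y_i(w)=t_j\bigl(Y_i(d_j)+o(1)\bigr).
\]
By~\eqref{eq:XY} and~\eqref{eq:scales}, $F_\alpha(w)\le\delta\bigl(\Gamma(d_0,\dots,d_k)+o(1)\bigr)$. For a
general feasible point of finite cost, replace $d_j$ by $d_j+\tau\hat d_j$ for $0\le j<k$. This makes the
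denominators positive. As $\tau\downarrow0$ it raises $\Gamma$ by at most $O(\tau)$, because the terms with
$j=0$ are smooth and the others are sublinear. Therefore
\begin{equation}\label{eq:upper}
\limsup_{\alpha\downarrow0}F_\alpha(w_\alpha)/\delta\le\Gamma_* .
\end{equation}

\emph{Step 2: a priori bounds.} Let $h:=w_\alpha-w_0$. All terms of $F_\alpha$ are nonnegative,
so~\eqref{eq:upper} gives
\begin{equation}\label{eq:small}
Ah=-\alpha\eta+o(\alpha),\qquad\varphi_i(K_iw_\alpha)=O(\delta)\quad(i\in\cB).
\end{equation}
The flows $w_\alpha$ are bounded by Lemma~\ref{lem:basic}. By~\eqref{eq:dist},
$\dist(K_iw_\alpha,\cN_i)=O(t_0)$ for all $i$. Hoffman's lemma for the polyhedron~\eqref{eq:S0}, which equals
$\{w_0\}$, yields $h=O(t_0)$. We claim that
\begin{equation}\label{eq:Kj}
K_iw_\alpha=O(t_j)\qquad\text{for }i\in\cI_j,\quad-1\le j\le k .
\end{equation}
This is known for $j\le0$, since $K_iw_\alpha=K_ih$ on $\cI_0$. Assume it for $j-1\ge0$. Then~\eqref{eq:dist}
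gives $\dist(K_ih,\cN_i)=O(\sqrt{\delta t_{j-1}})=O(t_j)$ on $\cI_{j-1}$, and $Ah=O(t_j)$. By Hoffman's lemma,
$h$ is within $O(t_j)$ of the cone $C(\cI_{j-1})\cap\ker A$. The maps $K_i$ with $i\in\cI_j$ vanish on this
cone, which proves~\eqref{eq:Kj}. Using~\eqref{eq:XY} and~\eqref{eq:dist} once more, we obtain for
$0\le j\le k$
\begin{equation}\label{eq:Yj}
Y_i(w_\alpha)=Y_i(h)=O(t_j)\ \text{ on }\cI_{j-1}\setminus\cI_j,\qquad
\dist(K_ih,\cN_i)=o(t_j)\ \text{ on }\cI_j .
\end{equation}

\emph{Step 3: passage to the limit.} Let $h/t_0\to d_0$ along a sequence $\alpha\downarrow0$. For
$1\le j\le k$ consider the linear map
\[
P_jd:=\bigl(Ad,\ (K_id)_{i\in\cI_j},\ (Y_i(d))_{i\in\cI_{j-1}\setminus\cI_j}\bigr).
\]
By Step~2, $P_jh/t_j$ is bounded, and we pass to a subsequence on which it converges for every $j$. The range
of $P_j$ is closed, so the limit has the form $P_jd_j$. By~\eqref{eq:small} and~\eqref{eq:Yj}, the point
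$(d_0,\dots,d_k)$ is feasible in~\eqref{eq:limit}. For $0\le j\le k$ and $i\in\cI_{j-1}\setminus\cI_j$, the
first inequality in~\eqref{eq:XY} gives
\[
\frac{\varphi_i(K_iw_\alpha)}{\delta}\ge\frac{\|Y_i(h)/t_j\|^2}{2\|K_iw_\alpha/t_{j-1}\|}.
\]
Here $Y_i(h)/t_j\to Y_i(d_j)$ and $\|K_iw_\alpha/t_{j-1}\|\to\|K_id_{j-1}\|=X_i(d_{j-1})$. Summing, and using
lower semicontinuity and~\eqref{eq:upper}, we find $\Gamma(d_0,\dots,d_k)\le\Gamma_*$. Thus $d_0\in\cD$.

\emph{Step 4: the loss.} We have $Q(\alpha)-Q(0)=2\ip{h}{r}+\|h\|^2$. The upper and the lower limit of
$(Q(\alpha)-Q(0))/\alpha^\theta$ are therefore of the form $2\ip{d}{r}$ with $d\in\cD$. This proves (a) and
(b), and (c) follows from Lemma~\ref{lem:D}.
\end{proof}

\begin{remark}\label{rem:compare}
Under (A1) we have $k=0$, $\theta=1$ and $d=-(A^\top A)^{-1}\sum_iK_i^\top z_i$. In this case the formula for
$d$ is the classical convergence of Yosida approximations to the minimal
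section~\cite[Proposition~2.6]{brezis}. It gives
$-\ip{d}{r}=\sum_i\ip{z_i}{K_i(A^\top A)^{-1}r}$. The proof of~\cite[Theorem~8]{kalmoun} shows that, under its
flatness assumption, this sum is at least
$S_u+S_v-\sqrt2\,\mathcal R_{\rm var}-\mathcal R_{\rm mix}$ for every dual field at $w_0$, in the notation
used there. That theorem assumes this bound to be positive, so its hypotheses imply the hypothesis of~(a).
Without (A1), the equation $Ad=-\eta$ no longer determines $d$, and the curvature of TV enters the leading
term through~\eqref{eq:limit}.
\end{remark}

\begin{remark}
Given $w_0$, $\eta$ and $z$, the sets $\cI_j$ and the depth are found by linear programming,
and~\eqref{eq:limit} is a second-order cone program. None of these objects involves $w_g$. This section and
the next one use only that $R$ is a norm of the form $\sum_i\|K_iw\|$. They apply to any matrix $A$, for
instance in inpainting or tomography.
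\end{remark}

\section{Higher-Order Conditions}\label{sec:second}

Second-order terms are delicate, because a flat block may open at the speed $t^2$ and the dual field need not
be unique. We obtain them by epi-convergence. Functions $\Psi_t$ \emph{epi-converge} to $\Psi$ as
$t\downarrow0$ if, at every $y$, we have $\liminf\Psi_t(y_t)\ge\Psi(y)$ for all $y_t\to y$ and
$\limsup\Psi_t(y_t)\le\Psi(y)$ for some $y_t\to y$. If the $\Psi_t$ are finite and convex, and $\Psi$ is proper
with bounded level sets and a unique minimizer, then all minimizers of $\Psi_t$ converge to
it~\cite[7.32(c) and 7.33]{rw}.

In the next two statements $z$ is any family with $\|z_i\|\le1$, and $^\circ$ denotes the polar cone. Let
$\cJ\subset\cB$ and $y\in C(\cJ)$, and let $B$ be a matrix. We consider representations of a vector $\lambda$
as
\begin{equation}\label{eq:rep}
\lambda=B^\top\nu+\sum_{i\in\cJ}K_i^\top\mu_i,\qquad\mu_i\in\cN_i^\circ,\quad\ip{\mu_i}{K_iy}=0,
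\end{equation}
and we call $\frac12\|\nu\|^2+\frac12\sum_{i\in\cJ}\|K_iy\|\,\|\mu_i\|^2$ the \emph{cost} of~\eqref{eq:rep}.

\begin{lemma}\label{lem:epi}
\begin{enumerate}
\item[(i)] If a representation~\eqref{eq:rep} exists, then one of least cost exists. For it there is a vector
$f$ with $Bf=\nu$ and, for $i\in\cJ$,
\[
Y_i(f)=\|K_iy\|\,\mu_i\ \text{ if }K_iy\ne0,\qquad K_if\in\cN_i\cap\mu_i^\perp\ \text{ if }K_iy=0 .
\]
\item[(ii)] Let $B=0$ and $\lambda\in C(\cJ)^\circ$. The least cost $\gamma(y)$ is defined and concave on
$C(\cJ)\cap\lambda^\perp$. The functions $\Phi_t(y):=t^{-2}\bigl(\varphi_\cJ(y)-t\ip{\lambda}{y}\bigr)$
epi-converge to the function that equals $-\gamma$ on this cone and $+\infty$ elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A quadratic function that is bounded below on a nonempty polyhedron attains its minimum~\cite{fw}, and
linear constraints always admit multipliers. Let $f$ be a multiplier of the first equation in~\eqref{eq:rep}.
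Stationarity in $\nu$ gives $Bf=\nu$. If $K_iy\ne0$, then $\mu_i$ ranges over $z_i^\perp$, and stationarity
gives $Y_i(f)=\|K_iy\|\mu_i$. If $K_iy=0$, then $K_if$ lies in the normal cone to $\cN_i^\circ$ at $\mu_i$,
which is $\cN_i\cap\mu_i^\perp$.

(ii) By Farkas' lemma, $\lambda=\sum_iK_i^\top\mu_i$ for some $\mu_i\in\cN_i^\circ$. Let
$y\in C(\cJ)\cap\lambda^\perp$. For any such $\mu$, the numbers $\ip{\mu_i}{K_iy}$ are nonpositive and sum to
zero, so they vanish. Hence the set of representations does not depend on $y$. Since
$\|K_iy\|=\ip{z_i}{K_iy}$, the function $\gamma$ is a minimum of linear functions.

Take $\mu$ and $f$ from (i). For small $t$ we have $\|z_i+t\mu_i\|\le1+\frac12t^2\|\mu_i\|^2$, because
either $\|z_i\|<1$ or $\ip{z_i}{\mu_i}\le0$. Thus, for every $y'$,
\[
\Phi_t(y')=t^{-2}\sum_{i\in\cJ}\bigl(\|K_iy'\|-\ip{z_i+t\mu_i}{K_iy'}\bigr)
\ge-\frac12\sum_{i\in\cJ}\|K_iy'\|\,\|\mu_i\|^2 .
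\]
The right-hand side tends to $-\gamma(y)$ as $y'\to y$. On the other hand, (i) and~\eqref{eq:XY} give
$\varphi_\cJ(y+tf)\le t^2\gamma(y)+O(t^3)$ and $\ip{\lambda}{f}=2\gamma(y)$. Hence
$\Phi_t(y+tf)\le-\gamma(y)+O(t)$. At a point $y\notin C(\cJ)\cap\lambda^\perp$ we have $\varphi_\cJ(y)>0$ or
$\ip{\lambda}{y}<0$, and $\Phi_t(y_t)\to\infty$ whenever $y_t\to y$.
\end{proof}

\begin{proposition}\label{prop:second}
Let $G(t,y)$ be finite and convex in $y$ for small $t>0$, and smooth near $(0,0)$ with $\nabla_yG(0,0)=0$.
Let $\cI\subset\cB$, let $B$ be a matrix, and let $\beta\in B\,C(\cI)$. Assume that $H:=\nabla_y^2G(0,0)$ is
positive definite on $L(\cI)\cap\ker B$. Then there are vectors $d$ and $e$ such that all minimizers $y(t)$ of
\begin{equation}\label{eq:abstract}
G(t,y)+\varphi_\cI(y)+\frac1{2t}\|By-t\beta\|^2
\end{equation}
satisfy $y(t)=td+t^2e+o(t^2)$ as $t\downarrow0$. These vectors are the unique solutions of the convex
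programs~\eqref{eq:d} and~\eqref{eq:e} below.
\end{proposition}

\begin{proof}
With $a:=\partial_t\nabla_yG(0,0)$, let $d$ solve
\begin{equation}\label{eq:d}
\min\bigl\{\tfrac12\ip{y}{Hy}+\ip{a}{y}:y\in C(\cI),\ By=\beta\bigr\}.
\end{equation}
The feasible set is nonempty and lies in a translate of $L(\cI)\cap\ker B$, so $d$ exists and is unique. Put
$\lambda:=-(Hd+a)$, and define $c$ by $\nabla_yG(t,td)=-t\lambda-t^2c+O(t^3)$. The optimality conditions
of~\eqref{eq:d} say that $\lambda$ has a representation~\eqref{eq:rep} for the index set $\cI$ and the point
$d$. Choose one of least cost, $(\nu,\mu)$, and set
\[
x_i:=\|K_id\|,\qquad\cJ:=\{i\in\cI:x_i=0\},\qquad\lambda':=\sum_{i\in\cJ}K_i^\top\mu_i\in C(\cJ)^\circ .
\]
Let $\Phi_t$ and $\gamma$ be the functions of Lemma~\ref{lem:epi}(ii) for $\cJ$ and $\lambda'$.

We substitute $y=td+t^2e$ in~\eqref{eq:abstract}. The last term becomes $\frac12t^3\|Be\|^2$. Uniformly for
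$e$ in bounded sets, Taylor's formula gives
\begin{align*}
G(t,y)&=G(t,td)-t^3\ip{\lambda}{e}+t^4\bigl(\tfrac12\ip{e}{He}-\ip{c}{e}\bigr)+O(t^5),\\
\varphi_\cI(y)&=t^2\varphi_\cJ(e)+\sum_{i\in\cI\setminus\cJ}
\Bigl(t^3\frac{\|Y_i(e)\|^2}{2x_i}-t^4\frac{X_i(e)\|Y_i(e)\|^2}{2x_i^2}\Bigr)+O(t^5).
\end{align*}
Moreover $\ip{\lambda}{e}=\ip{\nu}{Be}+\ip{\lambda'}{e}+\sum_{i\in\cI\setminus\cJ}\ip{\mu_i}{Y_i(e)}$. We
complete the squares, drop the terms that do not depend on $e$, and divide by $t^4$. It follows that
$(y(t)-td)/t^2$ minimizes a finite convex function $\Psi_t$ with
\begin{align*}
\Psi_t(e)={}&\tfrac12\ip{e}{He}-\ip{c}{e}
-\sum_{i\in\cI\setminus\cJ}\frac{X_i(e)\|Y_i(e)\|^2}{2x_i^2}+\Phi_t(e)\\
&+\frac1{2t}\Bigl(\|Be-\nu\|^2+\sum_{i\in\cI\setminus\cJ}\frac{\|Y_i(e)-x_i\mu_i\|^2}{x_i}\Bigr)+O(t).
\end{align*}
Consider the polyhedron
\[
\cF:=\{e\in C(\cJ):\ip{\lambda'}{e}=0,\ Be=\nu,\ Y_i(e)=x_i\mu_i\text{ for }i\in\cI\setminus\cJ\}
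\]
and the program
\begin{equation}\label{eq:e}
\min_{e\in\cF}\ \Psi(e):=\tfrac12\ip{e}{He}-\ip{c}{e}
-\tfrac12\sum_{i\in\cI\setminus\cJ}\|\mu_i\|^2X_i(e)-\gamma(e).
\end{equation}
Extend $\Psi$ by $+\infty$ outside $\cF$. Then $\Psi_t$ epi-converges to $\Psi$. The lower inequality follows
from Lemma~\ref{lem:epi}(ii), since the penalty with the factor $1/(2t)$ is nonnegative and diverges near any
point at which it does not vanish. For the upper inequality at $e\in\cF$ we use the points $e+tf$ from the
proof of that lemma. At these points the penalty is $O(t)$.

The set $\cF$ is nonempty, because it contains the vector that Lemma~\ref{lem:epi}(i) attaches to $(\nu,\mu)$.
It lies in a translate of $L(\cI)\cap\ker B$, and $\gamma$ is concave. Hence $\Psi$ is proper and strongly
convex, and as an epi-limit it is lower semicontinuous. It therefore has bounded level sets and a unique
minimizer $e$, and $(y(t)-td)/t^2\to e$.
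\end{proof}

For $\alpha^*>0$, we say that (A2) holds at $\alpha^*$ if it holds for some dual field $z$ at $w_{\alpha^*}$
with $\alpha^*\sum_iK_i^\top z_i=A^\top(b-Aw_{\alpha^*})$. Such fields exist by optimality, and under (A1) the
condition holds at every $\alpha^*$.

\begin{theorem}\label{th:second}
\begin{enumerate}
\item[(a)] If (A2) holds and $k=0$, then $w_\alpha=w_0+\alpha d+\alpha^2e+o(\alpha^2)$, where $\cD=\{d\}$, and
\[
Q(\alpha)=Q(0)+2\ip{d}{r}\,\alpha+\bigl(\|d\|^2+2\ip{e}{r}\bigr)\alpha^2+o(\alpha^2).
\]
Under (A1) both expansions extend to the third order. If the first nonzero coefficient of $Q(\alpha)-Q(0)$ is
negative, every optimal parameter is positive. If it is positive, $0$ is a strict local minimizer.
\item[(b)] If (A2) holds at $\alpha^*>0$, then
$w_{\alpha^*\pm t}=w_{\alpha^*}+td_\pm+t^2e_\pm+o(t^2)$ as $t\downarrow0$. Put
\[
q_1^\pm:=2\ip{d_\pm}{w_{\alpha^*}-w_g},\qquad q_2^\pm:=\|d_\pm\|^2+2\ip{e_\pm}{w_{\alpha^*}-w_g}.
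\]
Then $Q(\alpha)\ge Q(\alpha^*)+c(\alpha-\alpha^*)^2$ near $\alpha^*$ for some $c>0$ if and only if, for each
sign, either $q_1^\pm>0$, or $q_1^\pm=0$ and $q_2^\pm>0$. The same condition with $q_2^\pm\ge0$ holds whenever
$\alpha^*$ is a local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
The statements on $Q$ follow from the expansions of the path, which are three instances of
Proposition~\ref{prop:second}.

(a) The function $F_t(w_0+y)$ has the form~\eqref{eq:abstract} with $\cI=\cI_0$, $B=A$, $\beta=-\eta$ and
$G=\varphi_{\cB\setminus\cI_0}(w_0+y)$. The condition on $\beta$ says that $k=0$. We have
$\ip{y}{Hy}=\sum_{i\notin\cI_0}\|Y_i(y)\|^2/\|K_iw_0\|$, so the condition on $H$ is (A2). The first
coefficient belongs to $\cD$ by Theorem~\ref{th:main}.

Under (A1), write $w=w_0+t(d+y)$. Since $Ad=-\eta$,
\[
t^{-1}F_t(w)=\tfrac12\|Ay\|^2+\varphi_{\cI_0}(d+y)+t^{-1}\varphi_{\cB\setminus\cI_0}\bigl(w_0+t(d+y)\bigr).
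\]
The last term extends smoothly to $t=0$, with the value $0$, because $\varphi_{\cB\setminus\cI_0}$ vanishes to
second order at $w_0$. Let $\cI:=\{i\in\cI_0:K_id=0\}$. For $i\in\cI_0\setminus\cI$, the function $\varphi_i$ is
smooth and minimal at $K_id$. We therefore have the form~\eqref{eq:abstract} with $B=0$, $\beta=0$ and
$H\succeq A^\top A\succ0$. The second-order expansion of $y$ is a third-order expansion of $w$.

(b) Let $w^*:=w_{\alpha^*}$ and $\cI:=\{i:K_iw^*=0\}$. Then
$E(w^*+y,\alpha^*\pm t)/(\alpha^*\pm t)=G(t,y)+\varphi_\cI(y)$ with
\[
G(t,y):=\frac{\|A(w^*+y)-b\|^2}{2(\alpha^*\pm t)}+\sum_{i\notin\cI}\|K_i(w^*+y)\|+\sum_{i\in\cI}\ip{z_i}{K_iy}.
\]
The choice of $z$ gives $\nabla_yG(0,0)=0$. The form
$\ip{y}{Hy}=\|Ay\|^2/\alpha^*+\sum_{i\notin\cI}\|Y_i(y)\|^2/\|K_iw^*\|$ is positive definite on $L(\cI)$ by
(A2). The proposition applies with $B=0$ and $\beta=0$.
\end{proof}

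A quadratic remainder turns the local test into a statement about global minimizers.

\begin{corollary}\label{cor:iff}
Assume (A0) and $w_\alpha=w_0+\alpha d+O(\alpha^2)$ with $d\ne0$. This holds under (A1), and more generally
under (A2) with $k=0$. There is $\rho>0$, independent of $w_g$, with the following property. If $\|r\|<\rho$,
then $0$ fails to minimize $Q$ on $[0,\infty)$ if and only if $\ip{d}{r}<0$. Otherwise $0$ is the only optimal
parameter.
\end{corollary}

\begin{proof}
If $\ip{d}{r}<0$, then $Q'(0)<0$. Let $\ip{d}{r}\ge0$ and $h_\alpha:=w_\alpha-w_0$. Choose $M,\alpha_1>0$ with
$\|h_\alpha-\alpha d\|\le M\alpha^2\le\frac12\alpha\|d\|$ on $[0,\alpha_1]$. On this interval
$Q(\alpha)-Q(0)\ge\alpha^2\bigl(\frac14\|d\|^2-2M\|r\|\bigr)$. By Lemma~\ref{lem:basic}, $\|Ah_\alpha\|$ is
positive and nondecreasing, so there is $m>0$ with $\|h_\alpha\|\ge m$ for all $\alpha\ge\alpha_1$. For these
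$\alpha$ we have $Q(\alpha)-Q(0)\ge\|h_\alpha\|(m-2\|r\|)$. Take $\rho:=\min\{\|d\|^2/(8M),\,m/2\}$.
\end{proof}

\section{Generic Data and the Horn--Schunck Model}\label{sec:generic}

For the Horn--Schunck data term, $\ker A$ has dimension at least $N$, and $R$ is not strictly convex. We show
that (A0) nevertheless holds for almost all data. The reason is that TV can leave undetermined at most half of
the values of a scalar field on a set of pixels.

\begin{lemma}\label{lem:half}
Let $\Omega'\subset\Omega$, and let $\zeta$ be a vector field with $\|\zeta(p)\|\le1$ on $\Omega$ and
$\nabla^\top\zeta=0$ on $\Omega'$. Let $W$ be the space of scalar fields $s$ that vanish outside $\Omega'$ and
satisfy $\nabla s(p)\in\R\zeta(p)$ where $\|\zeta(p)\|=1$, and $\nabla s(p)=0$ at the other pixels. Then
$\dim W\le|\Omega'|/2$.
\end{lemma}

\begin{proof}
Call a pixel $p$ \emph{diagonal} if $\zeta(p)=\pm(1,1)/\sqrt2$. Call it \emph{spare} if $p\in\Omega'$,
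$\|\zeta(p)\|=1$ and $p$ is not diagonal. Let $\Delta_m$ be the set of pixels whose row and column numbers sum
to $m$, and let $W_m$ consist of the $s\in W$ that vanish on all $\Delta_{m'}$ with $m'>m$. Then
$\dim W=\sum_m\dim(W_m|_{\Delta_m})$. Let $\Sigma_m\subset\Omega'$ be the set of $p\in\Delta_m$ with $s(p)\ne0$
for some $s\in W_m$. Such a pixel is diagonal, because $\nabla s(p)=-s(p)(1,1)$.

Split $\Sigma_m$ into maximal runs $p_1,\dots,p_n$ with $p_{j+1}=p_j+e_x-e_y$, and fix one run. Define $p_0$
and $p_{n+1}$ by the same rule. All $s\in W_m$ vanish at these two points. Put $q_j:=p_j-e_y=p_{j+1}-e_x$ for
$0\le j\le n$. The points $q_1,\dots,q_{n-1}$ lie in $\Omega$. If $q_j\in\Omega$ is not spare, the condition on
$\nabla s(q_j)$ gives one of the following relations for all $s\in W_m$:
\begin{equation}\label{eq:alt}
s(p_{j+1})=s(p_j),\qquad\text{or}\qquad\bigl(s(p_{j+1}),s(p_j)\bigr)\in\R\zeta(q_j)\ \text{ with }
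\|\zeta(q_j)\|=1 .
\end{equation}
The first holds if $q_j$ is diagonal or $\|\zeta(q_j)\|<1$. The second holds in the remaining case, where
$q_j\notin\Omega'$.

Let $\ell$ be the dimension of the restriction of $W_m$ to the run. We claim that $n$ plus the number of spare
pixels among $q_0,\dots,q_n$ is at least $2\ell$. Let $\sigma$ count the spare pixels among
$q_1,\dots,q_{n-1}$. If $1\le j\le n-1$ and $q_j$ is not spare, then $s(p_j)$ and $s(p_{j+1})$ are nonzero
functionals on $W_m$, and they are proportional by~\eqref{eq:alt}. Thus $\ell\le\sigma+1$, and the claim
follows if $\sigma\le n-2$.

If $\sigma=n-1$, we must show that $q_0$ or $q_n$ is spare. The equation $\nabla^\top\zeta(p_j)=0$ gives
$|\zeta_x(q_{j-1})+\zeta_y(q_j)|=\sqrt2$. Both summands are then nonzero and of the same sign. Hence
$q_0,q_n\in\Omega$ and
\begin{equation}\label{eq:balance}
|\zeta_x(q_{j-1})|+|\zeta_y(q_j)|=\sqrt2\qquad(1\le j\le n).
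\end{equation}
Suppose that neither $q_0$ nor $q_n$ is spare. Since $s(p_0)=s(p_{n+1})=0$, relation~\eqref{eq:alt} forces
$\zeta(q_0)=(\pm1,0)$ and $\zeta(q_n)=(0,\pm1)$. All $\zeta(q_j)$ are unit vectors, so by~\eqref{eq:balance}
the inequality $|\zeta_x(q_{j-1})|>1/\sqrt2$ implies $|\zeta_x(q_j)|>1/\sqrt2$. Starting from $q_0$, we reach a
contradiction at $q_n$. This proves the claim.

Different runs have disjoint sets of points $p_1,\dots,p_n$ and, by maximality, disjoint sets of points
$q_0,\dots,q_n$. No pixel is both diagonal and spare. Summing the claim over all runs gives
$|\Omega'|\ge2\dim W$.
\end{proof}

We use three facts from semialgebraic geometry~\cite{bcr}. Sets defined by first-order formulas in polynomial
inequalities are semialgebraic. The boundary of a semialgebraic set is a null set. A semialgebraic map on an
open set is $C^2$ outside a closed semialgebraic null set.

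\begin{theorem}\label{th:generic}
\begin{enumerate}
\item[(a)] Fix any $A$. For almost every $b\in\range A$ that satisfies (A0), we have $k=0$, $\cD=\{d\}$ and
$w_\alpha=w_0+\alpha d+O(\alpha^2)$. The vector $d\neq0$ is the unique solution of
\begin{equation}\label{eq:linear}
\min_d\ \sum_{i\notin\cI_0}\frac{\|Y_i(d)\|^2}{\|K_iw_0\|}\quad\text{subject to}\quad
Ad=-\eta,\qquad K_id=0\ \ (i\in\cI_0).
\end{equation}
For these data $Q'(0)=2\ip{d}{r}$ for every $w_g$, and Corollary~\ref{cor:iff} applies.
\item[(b)] For the Horn--Schunck data term, (A0) holds for almost every $(I_x,I_y,I_t)\in\R^{3N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V(b):=\min\{R(w):Aw=b\}$ on $\range A$. A certificate $\eta'\in\range A$ for the data $b$ satisfies
$V(b')\ge\ip{\eta'}{b'}$ for all $b'$, with equality at $b$. It therefore equals $\nabla V(b)$ if $V$ is
differentiable at $b$.

(a) Almost every $b$ that satisfies (A0) has a neighborhood on which (A0) holds, the set $\cI_0$ is constant,
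and both $V$ and the TV-minimal flow $\omega(b')$ are $C^2$ functions of the data $b'$. Put
$b_\alpha:=Aw_\alpha$. By Lemma~\ref{lem:basic}, $b_\alpha\to b$ and $w_\alpha=\omega(b_\alpha)$ for small
$\alpha$. The optimality condition for $w_\alpha$ says that $(b-b_\alpha)/\alpha$ is a certificate for the data
$b_\alpha$. Hence $b_\alpha=b-\alpha\nabla V(b_\alpha)=b-\alpha\eta+O(\alpha^2)$, and the expansion holds with
$d:=-\omega'(b)\eta$. Differentiating $A\omega(b')=b'$ and $K_i\omega(b')=0$ shows that $d$ is feasible
in~\eqref{eq:linear}. Thus $k=0$, and $d\in\cD$ by Theorem~\ref{th:main}.

Let $d'\in\cD$ and $h:=d'-d$. Then $Ah=0$, $K_ih=K_id'\in\cN_i$ on $\cI_0$, and $Y_i(h)=0$ off $\cI_0$ by
Lemma~\ref{lem:D}. By~\eqref{eq:S0}, $w_0+\varepsilon h\in S(0)$ for small $\varepsilon>0$, so $h=0$. Hence $d$
is the only solution of~\eqref{eq:limit}, and also of~\eqref{eq:linear}, whose feasible set is smaller and
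contains $d$.

(b) We may assume $g_p\ne0$ for all $p$. Then $(Aw)(p)=g_p^\top w(p)$, $\range A=\R^N$ and $b=-I_t$. Regard $V$
as a function of $(g,b)$. Almost every $(g,b)$ is the center of a ball $U$ on which $V$ is $C^1$ and each
$\partial V/\partial b_p$ vanishes either identically or nowhere. Let $\Omega'$ be the set of pixels of the first
kind. On $U$, neither $V$ nor its gradient depends on the entries $b_p$ with $p\in\Omega'$.

Let $w$ be TV-minimal for some data in $U$. It remains feasible when $g_p$ is increased by $\xi\in\R^2$ and
$b_p$ by $\xi^\top w(p)$. As a function of $\xi$, the value $V$ therefore has a local maximum at $0$, and
\begin{equation}\label{eq:envelope}
\frac{\partial V}{\partial g_p}+\frac{\partial V}{\partial b_p}\,w(p)=0 .
\end{equation}

Now fix any TV-minimal flow $w_0$ for the center $(g,b)$, with its certificate $\eta=\nabla_bV$ and a dual field
$z$. Let $\mathcal W$ be the space of flows in $L(\cB)$ that vanish outside $\Omega'$. Since $\eta$ vanishes on
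$\Omega'$, so does $\sum_iK_i^\top z_i=A^\top\eta$. Lemma~\ref{lem:half}, applied to each flow component, gives
$\dim\mathcal W\le|\Omega'|$.

Let $b'$ be close to $b$ and equal to it outside $\Omega'$, and let $w'$ be TV-minimal for $(g,b')$.
By~\eqref{eq:envelope}, $w'=w_0$ outside $\Omega'$. Moreover $R(w')=V(g,b)=\ip{\eta}{b}=\ip{\eta}{Aw'}$, so
$w'\in C(\cB)$. Hence $w'-w_0\in\mathcal W$, and $A(w'-w_0)=b'-b$. Thus $A$ maps $\mathcal W$ onto
$\R^{\Omega'}$, and by the dimension bound it is injective on $\mathcal W$. Taking $b'=b$ gives $w'=w_0$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

As in the small examples of~\cite{kalmoun}, the image derivatives or the local matrices are prescribed
directly. Both examples are solved analytically.

\subsection{A Strip without Texture}

\begin{example}\label{ex:strip}
Let $m\ge1$, and take the Horn--Schunck data term on a grid with $2$ rows and $m+2$ columns. Pixels are written
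as (row, column). Let $g_p=0$ on the strip $(1,2),\dots,(1,m+1)$, and $g_p=(1,0)^\top$ elsewhere. Let $u_0=2$ in
the last column and $u_0=1$ in the others, and put $I_t:=-I_xu_0$ and $w_0:=(u_0;0)$. The equation $Aw=b$ says
that $u=u_0$ off the strip.

The flat blocks of $w_0$ are the $v$-blocks and the $u$-blocks at $(1,1),\dots,(1,m)$. Put $z_i=0$ on the former
and $z_i=(1,0)$ on the latter. At the $u$-block of $(1,m+1)$ we necessarily have $z_i=(1,0)$.
By~\eqref{eq:grad}, $\sum_iK_i^\top z_i$ vanishes on the strip and in the $v$-component. It therefore equals
$A^\top\eta$ for some $\eta\in\range A$, and $w_0\in S(0)$. The $u$-part $\zeta$ of the dual field of any
certificate satisfies $\zeta_x(1,l-1)=\zeta_x(1,l)+\zeta_y(1,l)$ on the strip. Read from right to left, this
forces our choice. Hence $\eta$ has minimal norm, and we compute $\eta(1,1)=-1$ and $\eta(2,1)=1$. A flow in
$L(\cB)\cap\ker A$ has $v=0$, vanishes off the strip, and has zero vertical differences on it. So (A2) holds.

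By induction, for $j\le m$ the set $\cI_j$ consists of the $v$-blocks and the $u$-blocks at
$(1,1),\dots,(1,m-j)$. Indeed, for $j<m$ the cone $C(\cI_j)\cap\ker A$ consists of the flows $(u;0)$ with $u$
supported on $(1,m+1-j),\dots,(1,m+1)$ and $x_j:=u(1,m+1-j)\ge0$. The equation $Ad=-\eta$ prescribes the
vertical difference $-2$ at $(1,1)$, so $k=m$. Problem~\eqref{eq:limit} becomes
\[
\min_{x_0,\dots,x_{m-1}\ge0}\ \frac{x_0^2}2+\sum_{j=1}^m\frac{x_j^2}{2x_{j-1}},\qquad x_m:=2 .
\]
With the optimal $x_0>0$, Theorem~\ref{th:main}(c) gives
\[
Q(\alpha)=Q(0)+2x_0\bigl(1-u_g(1,m+1)\bigr)\alpha^\theta+o(\alpha^\theta),\qquad\theta=\frac{2^m}{2^{m+1}-1}.
\]
For $m=1$ we have $x_0=2^{1/3}$ and $\theta=2/3$. Thus every depth occurs, and $Q$ can have an infinite slope
at $0$. Every optimal parameter is positive if $u_g(1,m+1)>1$, whatever the ground truth is elsewhere. The sign
is decided at a pixel where the data term vanishes.
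\end{example}

\subsection{Failure of Third-Order Expansions}

The next example shows that the order in Theorem~\ref{th:second}(b) cannot be raised to three, even under (A1).
It is modeled on Kiselman's observation that sums of smooth convex sets can have fractional
regularity~\cite{kiselman}.

\begin{example}\label{ex:third}
Take one row of four pixels. Let the $2\times2$ diagonal block of $A^\top A$ be
$\bigl(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\bigr)$ at the first pixel and the identity at the others,
and let
\[
A^\top b=\bigl(\sqrt2,\,-1-\tfrac1{\sqrt2},\,0,\,1+\sqrt2\,;\ \sqrt2,\,0,\,0,\,0\bigr).
\]
For $\alpha=1/(1+\tau)$ with small $\tau>0$, we look for a solution of the form
\[
w_\alpha=\alpha\,\bigl(y_1,\,-y_2,\,y_3,\,y_4\,;\ \sqrt2\,\tau-y_1,\,0,\,0,\,0\bigr).
\]
As dual vectors we take $-(1,1)/\sqrt2$, $(0,-1/\sqrt2)$, $0$, $0$ for $v$, and for $u$ we take
\[
-\tfrac1{\sqrt2}(\cos\psi_1+\sin\psi_1,\ \cos\psi_1-\sin\psi_1),\quad(\cos\psi_2,\sin\psi_2),\quad
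(\cos\psi_3,-\sin\psi_3),\quad-\tfrac1{\sqrt2}(1,1).
\]
The $v$-part of the optimality condition $A^\top Aw_\alpha+\alpha\sum_iK_i^\top z_i=A^\top b$ then holds. Its
$u$-part, together with the requirement that the dual vectors be parallel to the gradients, reads
\begin{gather*}
y_1=\sqrt2\,(1-\cos\psi_1),\qquad
y_2+\tfrac1{\sqrt2}(\cos\psi_1+\sin\psi_1)+\cos\psi_2+\sin\psi_2=(1+\tau)\bigl(1+\tfrac1{\sqrt2}\bigr),\\
y_3+\cos\psi_2-\cos\psi_3+\sin\psi_3=0,\qquad y_4+\cos\psi_3+\sqrt2=(1+\tau)(1+\sqrt2),\\
y_2=(2y_1+y_2)\tan\psi_1,\qquad y_2=(y_2+y_3)\tan\psi_2,\qquad y_3=(y_4-y_3)\tan\psi_3 .
\end{gather*}
Substitute $\tau=s^3$, $(y_1,y_2,y_3,y_4)=(s^8c_1,s^{12}c_2,s^9c_3,s^3c_4)$ and
$(\psi_1,\psi_2,\psi_3)=(s^4a_1,s^3a_2,s^6a_3)$. Divide the seven equations by $s^8$, $s^3$, $s^6$, $s^3$,
$s^{12}$, $s^{12}$ and $s^9$. The result is analytic in $(s,a,c)$, and at $s=0$ it reduces to
\[
c_4=1+\sqrt2,\quad a_2=1+\tfrac1{\sqrt2},\quad a_3=\tfrac12a_2^2,\quad c_3=c_4a_3,\quad c_2=c_3a_2,\quad
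c_1=\tfrac1{\sqrt2}a_1^2,\quad2c_1a_1=c_2 .
\]
This system has a positive solution. Its Jacobian is block triangular, and the last block has the determinant
$2c_1+2\sqrt2\,a_1^2>0$. The implicit function theorem gives a positive solution for small $s$. Each nonzero
gradient is then a positive multiple of its dual vector, so we have found the minimizer. Consequently
\[
u_\alpha(1)=c\,(1-\alpha)^{8/3}\bigl(1+o(1)\bigr)\qquad\text{as }\alpha\uparrow1,\qquad c>0 .
\]
The losses for $w_g=0$ and for $w_g=(1,0,0,0;0)$ differ by $2u_\alpha(1)-1$. At least one of them has no
third-order expansion to the left of $\alpha^*=1$.
\end{example}

\section{Limitations and Conclusion}\label{sec:end}

\subsection{Limitations}

The positivity results assume (A0), without which the unregularized estimate is not determined. Under (A0)
alone we do not show that $\cD$ is a single point, and Theorem~\ref{th:main} gives no sign if $\ip{d}{r}$
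vanishes somewhere on $\cD$. The higher-order terms at $\alpha=0$ require depth zero. The necessity of the test
for global positivity is proved only for small errors. In general, a local minimum at $0$ does not exclude a
better parameter far from $0$.

In Theorem~\ref{th:generic}(b) the arrays $I_x$, $I_y$ and $I_t$ vary independently. Derivatives computed from
two frames by a fixed stencil lie in a proper subspace, and for them (A0) has to be checked, which is a linear
programming problem by~\eqref{eq:S0}. Finally, the sets $\cI_j$ depend on exact zeros, and we have not studied
their identification from inexact solutions.

\subsection{Conclusion}

Positivity of the learned TV weight can be analyzed without invertible structure tensors. The images
determine, through the convex program~\eqref{eq:limit}, how the regularized flow leaves the TV-minimal
least-squares flow, and the ground truth enters only through an inner product with that direction. The test is
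sharp under restricted injectivity and for almost all Horn--Schunck derivative data. At a positive weight that
satisfies restricted injectivity, the path has one-sided expansions of order two, and in general not of order
three. These expansions characterize the local minimizers of the learning problem with quadratic growth, with
no smoothing of the total variation.

\end{document}
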